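\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pall}{p_{\text{all}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}{\textsc{ReAgg}\xspace}
\newcommand{\minihead}[1]{\vspace{.45em}\noindent\textbf{#1.} }

\begin{document}
\title{Instance-Optimal Aggregation Queries with Many Expensive Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We wish to estimate, to within $\eps$, the mean of a statistic over the records that satisfy a Boolean clause of $m$ expensive predicates. The predicates have individual costs and arbitrary, unknown correlations. We give an algorithm that, for every clause and every dataset, pays at most an absolute constant times the cost of the best correct algorithm for that dataset, plus a lower-order overhead. For a fixed confidence level and match rate, the overhead is $\tilde O(\sqrt s/\eps)$ times a polynomial in the number of strata and the total predicate cost. Here $s$ is the number of assignments on which the clause takes its rarer value. We also prove that the dependence $\sqrt s/\eps$ is necessary, so polynomial overhead is possible exactly when $s$ is polynomial in $m$. For conjunctions we give an explicit formula for the optimal cost and a polynomial-time implementation. On some datasets it beats every algorithm that decides the clause on each sampled record by a factor of order $m/\log m$, and every short-circuiting algorithm by a factor of order $\log m$.
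\end{abstract}

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
Symbol & Description\\ \hline
$\Phi$ & Boolean clause over $m$ predicates\\
$s$ & $\min(|\Phi^{-1}(0)|,|\Phi^{-1}(1)|)$\\
$c_i$, $C$, $M$ & cost of predicate $i$, $C=\sum_i c_i$, $M=\lceil C\rceil$\\
$K$, $P_k$ & number of strata, distribution of a record in stratum $k$\\
$p_k$, $\pall$ & match rate in stratum $k$, $\pall=\sum_k p_k$\\
$\mu$ & answer to the query\\
$g_t$ & the function $\Phi(z)(x-t)$ of a record $(z,x)$\\
$c_P(T)$ & expected cost of the decision tree $T$ under $P$\\
$a_P(\pi)$, $v_P(\pi)$ & cost and variance parameters of the plan $\pi$\\
$L_P(g)$, $\Lambda$ & difficulty of one stratum, and of the dataset\\
$Q$ & $K^2C^5\sqrt s/(\eps\pall)$
\end{tabular}
\caption{Notation.}
\end{table}

\section{Setup}
A record is a pair $\omega=(z,x)$, where $z\in\{0,1\}^m$ holds the predicate values and $x\in[0,1]$ is the statistic. A known, nonconstant clause $\Phi:\{0,1\}^m\to\{0,1\}$ says which records \emph{match}. We set $x=0$ on the others. The dataset is split into $K$ strata of equal size, for example by a proxy score, and is sampled with replacement. We therefore identify it with a list $\D=(P_1,\dots,P_K)$ of finitely supported distributions and treat all draws as distinct records. With $p_k=P_k(\Phi=1)$ and $\pall=\sum_kp_k>0$, the query asks for
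\[
\mu=\frac1{\pall}\sum_{k=1}^K\E_{P_k}[\Phi(z)\,x].
\]

An algorithm draws records for free but does not see their contents. It pays $c_i\ge1$ to evaluate $z_i$ on any record drawn so far, and it may order these evaluations adaptively in any way. A record is \emph{decided} once its evaluated predicates force the value of $\Phi$. At that point $x$ is revealed.

Fix $\eps\in(0,1)$ and $\delta\in(0,1/4]$. An algorithm is \emph{accurate} if, on every dataset, it halts almost surely and is within $\eps$ of $\mu$ with probability at least $1-\delta$. Let $\OPT(\D)$ be the infimum of the expected cost on $\D$ over all accurate algorithms, including those designed with $\D$ in mind. We seek one algorithm that competes with $\OPT(\D)$ for all $\D$, in the spirit of the instance optimality of \citet{fagin}. Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

\minihead{Earlier work}
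\citet{abae,abaeproof} introduced this query and the two-stage algorithm \textsc{ABae}. They proved that its mean squared error is of order $1/N$ with $N$ oracle calls, with dataset-dependent constants. Their extension to several predicates combines the proxy scores and treats the whole clause as one oracle. For the mean of a single bounded variable, instance-optimal algorithms are due to \citet{dagum} and \citet{narayanan}. \citet{angelopoulos} derive cost-optimal sampling rules for one weak and one strong rater. \citet{multippi} optimize over subsets of many predictors, each subset being chosen before its record is seen. A separate literature minimizes the cost of \emph{evaluating} a clause on a record \citep{feige,munagala,deshpande}. We know of no earlier guarantee against all algorithms that choose predicates adaptively within and across records.

We borrow several ideas. Our estimator generalizes the geometric waiting time of \citet{klm}. The quantity $L_P$ is a version of the optimal design criterion of \citet{elfving}. Lemma~\ref{lem:compress} uses Maurey's sampling argument \citep{pisier}, and Lemma~\ref{lem:greedy} is the histogram argument of \citet{feige}.

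\section{Algorithm}
A \emph{tree} $T$ is a deterministic decision tree that evaluates distinct predicates on one record and stops, at the latest, when the record is decided. A leaf at which the record is undecided is \emph{open}. The empty tree has one open leaf and costs nothing. A \emph{plan} $\pi$ is a list of trees $T_0,\dots,T_M$, where $T_0$ has no open leaf, together with a real \emph{guess} at each open leaf. Let $\mathcal P_n$ be the set of plans whose guesses are multiples of $1/n$ in $[-3C,3C]$.

A \emph{target} is a function $g=g_t=\Phi(z)(x-t)$ with $t\in[0,1]$. It satisfies $|g|\le1$, and its value is known once the record is decided. For a record $\omega$, let $J$ be the set of $j$ for which $T_j$ ends at an open leaf, and let $d_j$ be the guess there minus $g(\omega)$. Define
\begin{gather*}
\ell_\pi(\omega)=\frac1{M+1}\Bigg(\sum_{j\in J}d_j^2+\frac{(\sum_{j\in J}d_j)^2}{M+1-|J|}\Bigg),\\
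a_P(\pi)=\frac1{M+1}\sum_{j=0}^Mc_P(T_j),\qquad v_P(\pi)=\Var_P(g)+\E_P\ell_\pi .
\end{gather*}
Note that $\sqrt{\ell_\pi}$ is a norm of $(d_j)_{j\in J}$ and that $\ell_\pi\le M\max_jd_j^2$. In particular, $\ell_\pi\le32C^3$ when all guesses lie in $[-3C,3C]$.

Algorithm~\ref{alg} describes one trial. \algname returns the median of $O(\ln(1/\delta))$ independent trials. Evaluations are cached, so no record costs more than $C$. The unusual step is in \textsc{Restart}, which goes on evaluating a record \emph{after} deciding it. This measures the error that the guesses would have made on that record, and cancels their bias exactly.

\begin{algorithm}[htbp]
\caption{One trial of \algname.}\label{alg}
\begin{algorithmic}[1]
\Function{Restart}{$\pi,g,\omega$}
\State Run a uniformly random tree of $\pi$ on $\omega$. If it ends at an open leaf, \Return the guess.
\State Run further independent random trees of $\pi$ on $\omega$ until one ends at a decided leaf.
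\State \Return $g(\omega)-\sum(\text{guess}-g(\omega))$, summed over the runs that ended at open leaves.
\EndFunction
\Function{Trial}{$\eps$}
\State Decide records from uniformly random strata until $N_0=\lceil4/\eps\rceil$ match. \Comment{Stage 0}
\State $\tilde p\gets KN_0/(\text{number of draws})$, \ $\tilde\mu\gets$ mean of $x$ over the matches, \ $\xi\gets\eps\tilde p$, \ $g\gets g_{\tilde\mu}$
\State $n\gets\lceil KC^4\sqrt s/\xi\rceil$, \ $\gamma\gets3000\,sC^5\ln(2KCn)/n$
\For{$k=1,\dots,K$} \Comment{Stage 1}
\State $\hat P_k\gets$ empirical distribution of $n$ new records from stratum $k$, with all predicates evaluated
\State $\pi_k\gets$ a minimizer of $v_{\hat P_k}(\pi)$ over $\pi\in\mathcal P_n$ with $a_{\hat P_k}(\pi)\le12$ \label{line:erm}
\State $\hat\sigma_k\gets(v_{\hat P_k}(\pi_k)+\gamma)^{1/2}$
\EndFor
\For{$k=1,\dots,K$} \Comment{Stage 2}
\State $\hat S_k\gets$ mean of \Call{Restart}{$\pi_k,g,\cdot$} over $\lceil200\,\hat\sigma_k\sum_j\hat\sigma_j/\xi^2\rceil$ new records from stratum $k$
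\EndFor
\State \Return $\hat\mu=\tilde\mu+\sum_k\hat S_k/\tilde p$
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Analysis (Optimal Allocation over Strata and Predicates)}
In this section the distribution $P$ of a stratum and the target $g$ are known. Norms are taken under $P$, and identities between functions hold on its support.

Let $V_T$ be the space of functions of $\omega$ that are constant on each open leaf of $T$. They are unrestricted on the records that $T$ decides. Let $\Pi_T$ be the orthogonal projection onto $V_T$, which averages over each open leaf. Define
\begin{equation}\label{eq:L}
L_P(g)=\inf\Big\{\sum_T\sqrt{c_P(T)}\,\|u_T\|_2:\ g=\sum_Tu_T,\ u_T\in V_T\Big\},\qquad
\Lambda=\frac1\pall\sum_{k=1}^KL_{P_k}(g_\mu).
\end{equation}
For one predicate of unit cost, $L_{P_k}(g_\mu)^2=p_k\sigma_k^2+p_k(1-p_k)(\mu_k-\mu)^2$, where $\mu_k$ and $\sigma_k^2$ are the mean and variance of $x$ over the matches in stratum $k$. The first term gives the allocation $\sqrt{p_k}\sigma_k$ of \citet{abaeproof}. The second is the price of not knowing $p_k$.

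For $B\ge1$, define $L_P^B(g)$ as in \eqref{eq:L}, but allow $g=\sum_Tu_T+e$ at an extra charge of $B\|e\|_1$. The case $B=\infty$ forces $e=0$ and gives $L_P(g)$.

\begin{prop}[Duality]\label{prop:dual}
For $1\le B\le\infty$,
\[
L_P^B(g)=\max\big\{\E_P[gh]:\ \E_Ph=0,\ |h|\le B,\ \|\Pi_Th\|_2^2\le c_P(T)\text{ for every tree }T\big\}.
\]
\end{prop}
\begin{proof}
$L_P^B$ is a seminorm on a finite-dimensional space, so it is the maximum of the linear functionals $\E_P[\,\cdot\,h]$ that it dominates. Domination holds exactly when $\E_P[uh]\le\sqrt{c_P(T)}\|u\|_2$ for all $T$ and $u\in V_T$, and $\E_P[eh]\le B\|e\|_1$ for all $e$. These are the stated constraints. The empty tree gives $\E_Ph=0$.
\end{proof}

\subsection{Plans Are Optimal up to a Constant}
The definition of $L_P$ is optimistic in two ways. It pretends that deciding a record reveals all of $z$, and it allows any number of trees with unbounded values. The next two lemmas show that each of these gains only a constant factor.

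\begin{lemma}[Restart]\label{lem:restart}
On a record drawn from $P$, \textsc{Restart} has mean $\E_Pg$, variance at most $2v_P(\pi)$, and expected cost at most $2a_P(\pi)$. Moreover, $L_P(g)^2\le a_P(\pi)v_P(\pi)$.
\end{lemma}
\begin{proof}
Fix $\omega$. Put $\kappa=1-|J|/(M+1)>0$, $b=\sum_Jd_j/(M+1)$ and $q=\sum_Jd_j^2/(M+1)$, so that $\ell_\pi=q+b^2/\kappa$. Let $\Sigma$ be the sum of errors in the loop. The loop has geometric length, and conditioning on its first step gives
\[
\E\Sigma=b+(1-\kappa)\E\Sigma,\qquad \E\Sigma^2=q+2b\,\E\Sigma+(1-\kappa)\E\Sigma^2 .
\]
The loop is entered with probability $\kappa$. Hence the output $W$ satisfies
\[
\E[W-g]=b-\kappa\E\Sigma=0,\qquad \E(W-g)^2=q+\kappa\E\Sigma^2=2\ell_\pi .
\]
If $a$ is the average cost of the trees on $\omega$, the expected cost is at most $a+\kappa\cdot a/\kappa=2a$. Averaging over $\omega$ proves the first sentence.

For the second, let $W_j\in V_{T_j}$ equal the guess on open leaves and $g-b/\kappa$ on decided records. For each $\omega$, the average over $j$ of $W_j$ is $g$, and the average of $(W_j-g)^2$ is $\ell_\pi$. Use the decomposition $g=\E_Pg+\frac1{M+1}\sum_j(W_j-\E_Pg)$ in \eqref{eq:L} and apply Cauchy--Schwarz.
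\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $(T^i,u_i)$ be finitely many random pairs with $u_i\in V_{T^i}$. Let $\bar u_i$ be the average of $u_i$ over this randomness, and let $a_i\ge\max(1,\E c_P(T^i))$. Suppose that, for a constant $\theta$ and some $1\le B\le\infty$,
\[
g=\theta+\sum_i\bar u_i+e,\qquad L=\sum_i\sqrt{a_i\,\E\|u_i\|_2^2}+B\|e\|_1 .
\]
Then the random plan constructed below has its guesses in $[-3C,3C]$, and with probability at least $1/2$ it satisfies $a_P(\pi)\le12$ and $v_P(\pi)\le240(L^2+C^4/B^2)$.
\end{lemma}
\begin{proof}
We may assume $L\le\sqrt C$. Otherwise, replace the decomposition by the single term $g$ on a tree with no open leaf.

\emph{One cheap tree.} Choose index $i$ with probability $\lambda_i=L^{-1}(\E\|u_i\|_2^2/a_i)^{1/2}$, omitting zero terms, and set $(T,W)=(T^i,\theta+u_i/\lambda_i)$. We have $\sum\lambda_i\le\sum\lambda_ia_i\le1$. With the remaining probability, take the empty tree and $W=\theta$. Then $W$ averages to $g-e$, $\E c_P(T)\le1$, and $\E\|W-\theta\|_2^2\le L^2$.

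Next, $|\theta-\E_Pg|\le L$, so $|\theta|\le2C$. Also
\[
\Var_Pg=\E_P\big[(g-\E_Pg)(\textstyle\sum_i\bar u_i+e)\big]\le L\sqrt{\Var_Pg}+2L/B,
\]
so $\Var_Pg\le L^2+4L/B$. Let $w(\omega)=\E(W(\omega)-g(\omega))^2$. Then
\[
\E_Pw\le2L^2+2\|g-\theta\|_2^2\le6L^2+8L/B .
\]

\emph{The plan.} Draw $M$ independent copies $(T_j,W_j)$. At an open leaf with $|W_j-\theta|\le C$, use $W_j$ as the guess. At any other open leaf, extend the tree until it decides the record. Add a tree $T_0$ with no open leaf. An extension is reached with probability at most $L^2/C^2\le1/C$ and costs at most $C$. Thus $\E a_P(\pi)\le(2M+C)/(M+1)\le3$.

\emph{Its variance.} Fix $\omega$ and put $d_j=W_j(\omega)-g(\omega)$ for all $1\le j\le M$. These are i.i.d.\ with mean $-e(\omega)$ and second moment $w(\omega)$. Write $\sum_Jd_j$ as the full sum minus the sum over the other $M-|J|$ indices, and apply Cauchy--Schwarz to the latter. This gives
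\[
\ell_\pi\le\frac2M\Big(\sum_{j=1}^Md_j^2+\Big(\sum_{j=1}^Md_j\Big)^2\Big),\qquad\text{so}\qquad \E\ell_\pi\le4w+2Me^2 .
\]
Use this bound where $|e|\le C$, and use $\ell_\pi\le32C^3$ elsewhere. In both cases $\E\ell_\pi\le4w+32C^2|e|$. Therefore
\[
\E v_P(\pi)\le25L^2+68C^2L/B\le60(L^2+C^4/B^2).
\]
Apply Markov's inequality, with factor $4$, to $a_P(\pi)$ and to $v_P(\pi)$.
\end{proof}

\begin{corollary}\label{cor:compress}
\emph{(a)} $L_P(g)\le54\,(L_P^B(g)+C^2/B)$ for every $B\ge1$.
\emph{(b)} Some $\pi\in\mathcal P_n$ has $a_P(\pi)\le12$ and $v_P(\pi)=O(L_P(g)^2+C/n^2)$.
\end{corollary}
\begin{proof}
Every nonempty tree costs at least $1$, so Lemma~\ref{lem:compress} applies to any decomposition in the definition of $L_P^B$. Part (a) follows from $L_P(g)^2\le a_Pv_P$. For (b), take $B=\infty$ and round the guesses toward zero. Rounding changes $\sqrt{\ell_\pi}$ by at most $\sqrt M/n$.
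\end{proof}

\subsection{Conjunctions}
Let $\Phi=z_1\wedge\dots\wedge z_m$. Write $Z$ for the set of false predicates and $p=P(Z=\emptyset)$. We assume $p>0$, since otherwise $g=0$. A tree is now a list of predicates, evaluated until one is false. Its \emph{price} is the sum of the costs on the list. Its expected cost is at least $p$ times its price.

Order the predicates greedily as $i_1,\dots,i_m$. Here $r_j$ is the mass of the non-matching records that pass the first $j$ predicates, and $i_j$ maximizes $\rho_j=(r_{j-1}-r_j)/c_{i_j}$. Let $G_l=\sum_{j\le l}c_{i_j}(p+r_{j-1})$ be the expected cost of the first $l$.

Let $f$ be the least index with $r_f\le p$. We call the first $f$ predicates the \emph{filter}, and let $R$ be the event that a record passes the filter but does not match. With $y(Z)=\sum_{i\in Z}y_i$, define the convex program
\[
A=\min\Big\{\E_P\big[\one_R/y(Z)\big]:\ y\ge0,\ \sum_ic_iy_i=1\Big\}.
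\]

\begin{lemma}[Greedy Lower Bound]\label{lem:greedy}
Let $l\ge1$ and $r_{l-1}>0$. Put $F_l=\sum_{j\le l}c_{i_j}r_{j-1}$ and $\tau_l=\max_{j\le l}r_{j-1}/\rho_j$. Then $\tau_l\le C$, and every tree of price $w$ has $c_P(T)\ge\min(1,w/\tau_l)F_l/4$.
\end{lemma}
\begin{proof}
By the greedy choice, predicates of total cost $u$ reject at most $\rho_ju$ of the mass $r_{j-1}$. Taking all predicates gives $\tau_l\le C$.

The cost $c_P(T)$ is the integral over $u\in[0,w]$ of the probability that the record is not yet rejected after $u$ has been spent. The integrand is at least
\[
\varphi(u)=\max\{r_{j-1}/2:\ j\le l,\ u\le r_{j-1}/(2\rho_j)\},\qquad\max\emptyset=0 .
\]
This function is nonincreasing and vanishes beyond $\tau_l$. The region under it contains the disjoint rectangles $[0,r_{j-1}/(2\rho_j)]\times(r_j/2,r_{j-1}/2]$, whose areas sum to $F_l/4$.
\end{proof}

\begin{prop}\label{prop:conj}
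Let $\bar g$ and $\sigma^2$ be the mean and variance of $g$ given $Z=\emptyset$. Then
\[
L_P(g)=\Theta\Big(\sigma\sqrt{pG_m}+|\bar g|\sqrt{p(G_f+A)}\Big).
\]
A plan as in Corollary~\ref{cor:compress}(b) can be found in expected time polynomial in $C$ and the support size of $P$.
\end{prop}
\begin{proof}
Let $y$ attain $A$.

\emph{Upper bound.} Decompose $g=(g-\bar g)\one_{Z=\emptyset}+\bar g\one_{\text{passes filter}}-\bar g\one_R$. The first term is computed by the full greedy list and contributes $\sigma\sqrt{pG_m}$. The second is constant if $f=0$, and otherwise contributes at most $|\bar g|\sqrt{2pG_f}$.

For the third, put $G=\max(G_f,1)$ and $\nu=G/p$. Append each remaining predicate $i$ to the filter independently with probability $1-e^{-\nu y_i}$. The expected cost is at most $G_f+2p\nu\le3G$. The function $u=\one_R\one_{\text{rejected}}/(1-e^{-\nu y(Z)})$ lies in $V_T$ and averages to $\one_R$. Since $1/(1-e^{-a})\le1+1/a$,
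\[
3G\,\E\|u\|_2^2\le3Gr_f+3pA\le3pG_f+9pA .
\]
The last step uses $r_f\le p$ if $f\ge1$. If $f=0$, it uses $r_0\le A$ and $p\ge1/2$. By Cauchy--Schwarz, this term contributes $O(|\bar g|\sqrt{p(G_f+A)})$.

\emph{Lower bound.} By Proposition~\ref{prop:dual}, a mean-zero $h$ with $\|\Pi_Th\|_2^2\le c_P(T)/\lambda$ for all $T$ gives $L_P(g)\ge\sqrt\lambda\,|\E_Pgh|$. We use three such functions.

First take $h=(g-\bar g)\one_{Z=\emptyset}$. Then $\Pi_Th=0$ unless $T$ lists every predicate. In that case $c_P(T)\ge pC$, and Lemma~\ref{lem:greedy} gives $c_P(T)\ge(G_m-pC)/4$. So $c_P(T)\ge G_m/5$, and $L_P(g)\ge\sigma\sqrt{pG_m/5}$.

The other two have the form $h=\one_{Z=\emptyset}/p-\psi$, where $\psi\ge0$ vanishes on matches and $\E_P\psi=1$. Then $\E_Pgh=\bar g$. If $T$ has price $w$ and $X$ is the event that $T$ rejects the record, then
\begin{equation}\label{eq:info}
\|\Pi_Th\|_2^2\le\E_P[\psi^2\one_X]+\E_P[\psi\one_X]^2/p .
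\end{equation}

If $f\ge1$, let $j\le f$ attain $\tau_f$. Let $\psi$ equal $1/r_{j-1}$ on the non-matching records that pass the first $j-1$ greedy predicates, and zero elsewhere. Then $\beta=\E_P[\psi\one_X]\le\min(1,w/\tau_f)$. Since $r_{j-1}>p$, \eqref{eq:info} is at most $2\beta/p$. Lemma~\ref{lem:greedy} and $G_f\le2F_f$ give $c_P(T)\ge\beta G_f/8$. So we may take $\lambda=pG_f/16$.

If $A>0$, let $\psi=\one_R/(Ay(Z))$. Moving $y$ toward the $i$th vertex of its simplex cannot decrease the objective, so $\E_P[\one_R\one_{i\in Z}/y(Z)^2]\le Ac_i$. Summing over the predicates of $T$ gives $\E_P[\psi^2\one_X]\le w/A$. By Cauchy--Schwarz and $P(R)\le p$, the second term of \eqref{eq:info} is at most the first. Since $c_P(T)\ge pw$, we may take $\lambda=pA/2$.

\emph{Computation.} Imposing $y_i\ge1/(2C)$ at most doubles $A$. On this region, $\E_P[1/y(Z)\mid R]$ is convex, at least $1$, and has polynomially bounded gradient. Projected gradient descent therefore finds a $y$ of value at most $3A$ in polynomial time. Apply Lemma~\ref{lem:compress} to the resulting three-term decomposition, repeat until its two inequalities hold, and round the guesses.
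\end{proof}

\section{Analysis}
We now prove that \algname is accurate and that its expected cost on every dataset is
\[
O\big(\OPT(\D)+Q\ln(2Q)\ln(1/\delta)\big),\qquad Q=\frac{K^2C^5\sqrt s}{\eps\pall}.
\]
The proof has three steps.
\begin{enumerate}
\item Count the plans, and deduce that Stage 1 finds a nearly optimal one in each stratum.
\item Bound the error and the cost of Stage 2 in terms of $\Lambda$.
\item Show that every accurate algorithm pays for $\Lambda$.
\end{enumerate}

\subsection{Stage 1}
We condition on Stage 0, so that $g$, $n$ and $\gamma$ are fixed.

\begin{lemma}[Uniform Bounds on Plans]\label{lem:uniform}
There is an event $\mathcal E$ of probability at least $1-1/(100n)$ on which, for all $k$ and all $\pi\in\mathcal P_n$,
\[
a_{\hat P_k}\le2a_{P_k}+\gamma,\quad a_{P_k}\le2a_{\hat P_k}+\gamma,\quad v_{\hat P_k}\le2v_{P_k}+\gamma,\quad v_{P_k}\le2v_{\hat P_k}+\gamma .
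\]
\end{lemma}
\begin{proof}
The undecided nodes at one depth of a tree are disjoint subcubes, and $\Phi$ takes both values on each. So there are at most $s$ per depth, and at most $sm$ in total. Each carries a predicate or a guess, which gives at most $8Cn$ choices. These labels, listed breadth-first, determine the tree. Hence $|\mathcal P_n|\le(8Cn)^{3sC^2}$.

In each stratum, apply Lemma~\ref{lem:chernoff} with $b=32C^3$ and $y=20sC^2\ln(2KCn)$ to the following functions: the average cost of each plan on $\omega$, each $\ell_\pi$, and $(g-\theta)^2$ for each multiple $\theta$ of $1/n$ in $[-1,1]$. The total failure probability is at most $10Kn|\mathcal P_n|e^{-y}\le1/(100n)$. Under any distribution, the minimum of $\E(g-\theta)^2$ over this grid is within $1/n^2$ of $\Var(g)$. The claim follows because $4by/n+2/n^2\le\gamma$.
\end{proof}

By Corollary~\ref{cor:compress}(b) applied to $\hat P_k$, line~\ref{line:erm} is feasible and its output satisfies
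\begin{equation}\label{eq:erm}
\pi_k\in\mathcal P_n,\qquad a_{\hat P_k}(\pi_k)\le12,\qquad v_{\hat P_k}(\pi_k)=O\big(L_{\hat P_k}(g)^2+\gamma\big).
\end{equation}
We use no other property of $\pi_k$.

\begin{lemma}[$\hat\sigma_k$ Upper Bound]\label{lem:sigma}
If $\mathcal E$ holds and $\gamma\le1$, then $a_{P_k}(\pi_k)\le25$ and $\hat\sigma_k=O(L_{P_k}(g)+\sqrt\gamma)$ for all $k$.
\end{lemma}
\begin{proof}
The first claim is immediate. Let $\pi^*$ be the plan that Corollary~\ref{cor:compress}(b) gives for $P_k$. By Lemmas~\ref{lem:restart} and~\ref{lem:uniform},
\[
L_{\hat P_k}(g)^2\le a_{\hat P_k}(\pi^*)v_{\hat P_k}(\pi^*)\le25\,(2v_{P_k}(\pi^*)+\gamma)=O(L_{P_k}(g)^2+\gamma).
\]
Now use \eqref{eq:erm}.
\end{proof}

\subsection{Stage 2}
Put $Y=\pall/\tilde p$. The number of draws in Stage 0 is negative binomial, so $\E Y=1$ and $\Var\,Y\le1/N_0$. The $N_0$ matches are i.i.d.\ and independent of the waiting times. Hence $\tilde\mu$ is independent of $Y$, and $\E(\tilde\mu-\mu)^2\le1/(4N_0)$.

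\begin{lemma}[Error Upper Bound]\label{lem:error}
One trial satisfies $|\hat\mu-\mu|\le\eps$ with probability at least $0.84$.
\end{lemma}
\begin{proof}
Let $\hat S=\sum_k\hat S_k$ and $S=\pall(\mu-\tilde\mu)$. Then
\[
\hat\mu-\mu=(\tilde\mu-\mu)(1-Y)+(\hat S-S)/\tilde p .
\]
The first term has second moment at most $1/(4N_0^2)$, so its absolute value exceeds $\eps/2$ with probability at most $1/16$.

Given Stages 0 and 1, Lemma~\ref{lem:restart} shows that $\hat S$ has mean $S$. On $\mathcal E$, one call of \textsc{Restart} in stratum $k$ has variance at most $2v_{P_k}(\pi_k)\le4\hat\sigma_k^2$. So $\Var\,\hat S\le\xi^2/50$, and the second term exceeds $\eps/2$ in absolute value with probability at most $0.08$. Finally, $\mathcal E$ fails with probability at most $0.01$.
\end{proof}

\begin{lemma}[Cost Upper Bound]\label{lem:cost}
One trial has expected cost $O(\Lambda^2/\eps^2+Q\ln(2Q))$.
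\end{lemma}
\begin{proof}
Stage 0 costs at most $CKN_0/\pall=O(Q)$ in expectation. Condition on it. Stage 1 costs $KCn$, and Stage 2 makes at most $K+200(\sum_k\hat\sigma_k)^2/\xi^2$ calls.

If $\mathcal E$ holds and $\gamma\le1$, each call has expected cost at most $50$, and Lemma~\ref{lem:sigma} bounds $\hat\sigma_k$. Otherwise, each call costs at most $C$ and $\hat\sigma_k^2\le33C^3+\gamma$. When $\gamma\le1$, this second case has probability at most $\gamma$. For every $\gamma$, the conditional expected cost is therefore
\begin{equation}\label{eq:cost}
O\Big(\frac{(\sum_kL_{P_k}(g))^2}{\xi^2}+\frac{K^2C^4\gamma}{\xi^2}+KCn\Big).
\end{equation}
We have $\xi\le K$ and $1/\xi=Y/(\eps\pall)$. By the choice of $n$, the last two terms are $O(QY\ln(4QY))$. Their expectation is $O(Q\ln(2Q))$, because $\E Y^2\le2$.

Since $L_{P_k}$ is a seminorm and $L_{P_k}(\Phi)\le\sqrt{Cp_k}$,
\[
\sum_kL_{P_k}(g)\le\pall\Lambda+|\tilde\mu-\mu|\sqrt{KC\pall}.
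\]
By the independence of $\tilde\mu$ and $Y$, the first term of \eqref{eq:cost} has expectation $O(\Lambda^2/\eps^2+KC/(\eps\pall))$.
\end{proof}

\subsection{Lower Bound}
\begin{lemma}[Change of Measure]\label{lem:change}
Let an accurate algorithm have expected cost $N<\infty$ on $\D$. Let $B\ge1$ satisfy $B^2\ge N/\ln(1/\delta)$, and let $h_k$ satisfy the constraints of Proposition~\ref{prop:dual} for $P_k$. Then $\sum_k\E_{P_k}[g_\mu h_k]\le6B\eps\pall$.
\end{lemma}
\begin{proof}
Define $\D'$ by $P_k'=(1+h_k/(2B))P_k$. Let the transcript consist of the random seed and one \emph{cell} for each record on which something was evaluated. The cell is the record itself if it was decided, and the subcube fixed by the evaluations otherwise.

Given the seed, a transcript occurs exactly when each of these records lies in its cell. So the log-likelihood ratio of $\D$ to $\D'$ is the sum, over these records, of
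\[
-\ln\big(1+\E_{P_k}[h_k\mid\text{cell}]/(2B)\big).
\]
Each term is bounded by $\ln2$ in absolute value, and the expected number of terms is at most $N$. We may therefore take expectations record by record.

Fix the seed and the contents of all records but one, which belongs to stratum $k$. Until that record is decided, the algorithm acts on it as some tree $T$, and $\E_{P_k}[h_k\mid\text{cell}]=\Pi_Th_k$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the expected term is at most $c_{P_k}(T)/(4B^2)$. Summing over records, the Kullback--Leibler divergence between the transcripts is at most $N/(4B^2)\le\frac14\ln(1/\delta)$.

If the answer $\mu'$ for $\D'$ had $|\mu'-\mu|>2\eps$, Lemma~\ref{lem:kl} would make the divergence at least $\frac13\ln(1/\delta)$. Hence $|\mu'-\mu|\le2\eps$. Finally, $\mu'-\mu=\sum_k\E_{P_k}[g_\mu h_k]/(2B\pall')$ and $\pall'\le\frac32\pall$.
\end{proof}

\subsection{Final Result}
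\begin{theorem}\label{thm:main}
For every clause and all predicate costs, \algname is accurate. On every dataset,
\[
\E[\text{cost of \algname}]=O\Big(\frac{\Lambda^2}{\eps^2}+Q\ln(2Q)\Big)\ln\frac1\delta,\qquad
\OPT(\D)\ge\Big(\frac{\Lambda^2}{(378\eps)^2}-\frac{KC^2}{\eps\pall}\Big)\ln\frac1\delta .
\]
In particular, the expected cost is $O(\OPT(\D)+Q\ln(2Q)\ln(1/\delta))$. For a conjunction, $s=1$, and these guarantees are achieved with an expected number of arithmetic operations polynomial in $K$, $C$, $1/(\eps\pall)$ and $\ln(1/\delta)$.
\end{theorem}
\begin{proof}
Accuracy follows from Lemma~\ref{lem:error} and Hoeffding's inequality for the median. The cost bound is Lemma~\ref{lem:cost}.

For the lower bound, take any accurate algorithm with finite expected cost $N$, and set
\[
B^2=\frac N{\ln(1/\delta)}+\frac{KC^2}{\eps\pall}\ge1 .
\]
Corollary~\ref{cor:compress}(a), Proposition~\ref{prop:dual} and Lemma~\ref{lem:change} give
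\[
\pall\Lambda\le54\Big(\sum_kL^B_{P_k}(g_\mu)+\frac{KC^2}B\Big)\le54\,(6B\eps\pall+B\eps\pall)=378\,B\eps\pall .
\]
Squaring gives the claim. For a conjunction, replace line~\ref{line:erm} by the procedure of Proposition~\ref{prop:conj}, whose output satisfies \eqref{eq:erm}.
\end{proof}

\section{Tightness}
\subsection{Necessity of the Overhead}
Cheap predicates may indicate where a costly one is worth evaluating, through a table that must be learned. We show that this forces the overhead $\sqrt s/\eps$, whatever the clause.

\begin{theorem}\label{thm:overhead}
For every $\alpha\ge1$ there are $s_0,\eps_0>0$ with the following property. For every clause with $s\ge s_0m$, there are costs with $C=O(\alpha^2m)$ such that, for $K=2$, $\delta=1/4$ and every $\eps\le\eps_0/\sqrt s$: if an accurate algorithm has expected cost at most $\alpha\OPT(\D)+\Delta$ on all datasets with $\pall\ge1$, then $\Delta=\Omega(\sqrt s/\eps)$.
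\end{theorem}
\begin{proof}
\emph{The datasets.} By Lemma~\ref{lem:iso}, some predicate, say the last, has the following property. The set $U\subseteq\{0,1\}^{m-1}$ of settings of the other predicates on which it changes $\Phi$ has size $s'\in[s/m,s]$. Let $\beta=\beta_0/\alpha^2$ for a small absolute constant $\beta_0\le1/4$. Give the last predicate cost $m/\beta$ and the others cost $1$. Put $\eps_0=\sqrt\beta/2$ and $\rho=\eps\sqrt{s'/\beta}\le1/2$.

For a table $\phi:U\to\{0,1\}$ with average $\bar\phi$, define $\D_\phi$ as follows. In stratum 1, the cheap predicates take a uniform value $u\in U$. The last predicate makes the record match with probability $\rho\phi(u)$, and $x=1$ on matches. Stratum 2 is one fixed matching record with $x=0$. The answer is $\mu_\phi=p/(1+p)$, where $p=\rho\bar\phi$. Let $N_\phi$ be the expected cost of the given algorithm on $\D_\phi$, and draw the entries of $\phi$ as independent $\mathrm{Bernoulli}(\beta)$ variables.

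\emph{Without the table.} Compare this prior with the one that has parameter $(1+\eta)\beta$, where $\eta=100/\sqrt{\beta s'}$. We have $\eta\le1$ for large $s_0$. The two prior means of $p$ differ by $100\eps$, and the standard deviations are at most $\sqrt2\eps$. By Chebyshev's inequality, the output is within $11\eps$ of $\beta\rho/(1+\beta\rho)$ with probability at least $0.74$ under the first prior, and at most $0.27$ under the second. So the divergence between the two mixtures of transcripts is $\Omega(1)$.

Reveal the cheap predicates for free, and consider one costly evaluation in stratum 1 at $u$. If a match has already been seen at $u$, the two priors make the same prediction. Otherwise, after $j$ misses at $u$, the first prior predicts a match with probability $\rho w$, where
\[
w=\frac{\beta(1-\rho)^j}{\beta(1-\rho)^j+1-\beta}\le\beta .
\]
The second predicts $\rho w'$ with $w\le w'\le(1+2\eta)w$. The divergence of this step is at most $(\rho w-\rho w')^2/(\rho w'(1-\rho w'))\le8\eta^2\beta\rho=O(\eps^2/(\beta\rho))$. By the chain rule, the expected number of costly evaluations is $\Omega(\beta\rho/\eps^2)$. Thus
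\begin{equation}\label{eq:blind}
\E N_\phi=\Omega(m\rho/\eps^2).
\end{equation}

\emph{With the table.} Let $\delta_1=1/(12\alpha)$, and consider the following test.
\begin{enumerate}
\item Fully evaluate $\lceil8/(\delta_1\eps)\rceil$ records from each stratum. Reject if any lies outside the support of that stratum in $\D_\phi$.
\item Let $I=\one\{u\in U,\ \phi(u)=1,\ \Phi=1\}$. Compute $I$ on $\lceil(64p/\eps^2+16/\eps)/\delta_1\rceil$ records of stratum 1, evaluating the costly predicate only when $\phi(u)=1$. Accept if the average is within $\eps/8$ of $p$.
\end{enumerate}
By Chebyshev's inequality, the test rejects $\D_\phi$ with probability at most $\delta_1$.

Now let $\D'$ be any dataset, and let $p'$ be the mean of $I$ in its first stratum. If some stratum has mass more than $\eps/8$ outside the support, step 1 passes with probability at most $\delta_1$. If $|p'-p|>\eps/4$, acceptance requires a deviation of at least $|p'-p|/2$. Since $\Var\,I\le p+|p'-p|$, this also has probability at most $\delta_1$. In the remaining case,
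\[
\Big|\sum_k\E_{P'_k}g_{\mu_\phi}\Big|\le|(1-\mu_\phi)p'-\mu_\phi|+\eps/4\le\eps/2
\]
and $\pall'\ge1/2$, so $\mu_\phi$ is within $\eps$ of the answer for $\D'$.

Define a competitor that returns $\mu_\phi$ if the test accepts, and otherwise returns the median of three runs of the given algorithm. It errs with probability at most $\delta_1+5/32<1/4$, so it is accurate. If $t_\phi$ is the expected cost of the test on $\D_\phi$, then $\OPT(\D_\phi)\le t_\phi+N_\phi/(4\alpha)$. Hence $\Delta\ge\frac34N_\phi-\alpha t_\phi$.

\emph{Comparison.} We have
\[
t_\phi=O\Big(\frac{\alpha m\rho}{\eps^2}\big(\bar\phi+\bar\phi^2/\beta\big)+\frac{\alpha m}{\beta\eps}\Big),\qquad \E\big[\bar\phi+\bar\phi^2/\beta\big]\le3\beta .
\]
So $\alpha\E t_\phi=O(\beta_0+\alpha^2/\sqrt{\beta s'})\,m\rho/\eps^2$. Choose $\beta_0$ small and then $s_0$ large. By \eqref{eq:blind}, $\Delta=\Omega(m\sqrt{s'/\beta}/\eps)=\Omega(\sqrt s/\eps)$.
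\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:overhead} give a dichotomy for any family of clauses. At constant confidence, a cost of $O(\OPT)+\mathrm{poly}(K,C)\,\tilde O(1/(\eps\pall))$ is achievable for all predicate costs if and only if $s$ is bounded by a polynomial in $m$. For the ``only if'' direction, take $\eps=\eps_0/\sqrt s$, so that $\ln(1/\eps)$ grows at most linearly in $m$.

\subsection{Necessity of Evaluating Decided Records}
Call an algorithm \emph{short-circuiting} if it never evaluates a predicate on a decided record. It may still reorder the predicates and abandon records as it likes.

\begin{prop}
For the conjunction of $m\ge2$ unit-cost predicates, there is a dataset on which the following holds for all sufficiently small $\eps$, with expected costs in units of $\eps^{-2}\ln(1/\delta)$. \algname costs $O(\log m)$. Every accurate short-circuiting algorithm costs $\Omega(\log^2m)$. Every accurate algorithm that decides each record it starts to evaluate costs $\Omega(m)$.
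\end{prop}
\begin{proof}
Let stratum 2 be one matching record with $x=0$. In stratum 1, $x=1$ on matches. With probability $1/2$, all predicates are true. Otherwise, draw $\zeta$ uniformly from $[0,1]$ and make each predicate false independently with probability $\zeta$. Then $p=p_1\in[1/2,3/4]$ and $\mu\le1/2$.

Let $\psi=\one_{Z\ne\emptyset}(m+1)/|Z|$, and let $H_j$ be the $j$th harmonic number. For any order of the predicates, let $X_j$ be the event that the $j$th is the first false one. Then $P_1(X_j)=1/(2j(j+1))$, and
\[
\E_{P_1}[\psi\one_{X_j}]=\frac{m+1}2\int_0^1\frac{(1-\zeta)^{j-1}-(1-\zeta)^m}{m-j+1}\,d\zeta=\frac1{2j}.
\]
In Proposition~\ref{prop:conj} we have $\sigma=0$, $f=0$, and $A\le\E_{P_1}\psi=H_m/2$, using uniform $y$. So $\Lambda^2=O(\log m)$, and Theorem~\ref{thm:main} gives the first claim.

For a short-circuiting algorithm, the proof of Lemma~\ref{lem:change} works with each rejected record's cell enlarged to its leaf. We may then replace $\Pi_T$ by the projection that also averages over each rejecting leaf. Take $h_2=0$ and $h_1=H_m\one_{Z=\emptyset}/(4p)-\psi/2$. For a list of length $w$, the leaf $X_j$ contributes $(j+1)/(8j)\le1/4$ to the squared norm, and the last leaf contributes at most $H_w^2/8\le w/4$. The total is at most $w/2\le c_{P_1}(T)$. Since $\E_{P_1}[g_\mu h_1]\ge H_m/8$, the lemma gives
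\[
H_m/8\le12\,\eps\max\big(1,\ \|h_1\|_\infty,\ \sqrt{N/\ln(1/\delta)}\big).
\]
This proves the second claim for small $\eps$.

For the third, the proof of Lemma~\ref{lem:change} involves only the empty tree and trees that decide every record. The latter cost at least $m/2$. Take $h_1=\sqrt m(\Phi-p)$, for which $\|h_1\|_2^2\le m/4$ and $\E_{P_1}[g_\mu h_1]=\Omega(\sqrt m)$, and conclude in the same way.
\end{proof}

\subsection{Practical Considerations}
The output of \algname, plus or minus $\eps$, is a valid $1-\delta$ confidence interval in finite samples. We have not optimized the constants or the powers of $K$ and $C$, and as stated they are too large for direct use. The running time for conjunctions is polynomial in the numerical value of $C$, not in its bit length. For other clauses, line~\ref{line:erm} is an exhaustive search, and we leave open how well it can be approximated efficiently.

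\section{Appendix}
\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $0\le\varphi\le b$, and let $\hat P$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-2e^{-y}$, both $\E_{\hat P}\varphi\le2\E_P\varphi+2by/n$ and $\E_P\varphi\le2\E_{\hat P}\varphi+2by/n$.
\end{lemma}
\begin{proof}
Rescale so that $b=1$. By convexity, $\E e^{\varphi}\le e^{2\E\varphi}$ and $\E e^{-\varphi}\le e^{-\E\varphi/2}$. Apply Markov's inequality to the products over the $n$ draws.
\end{proof}

\begin{lemma}[Data Processing; see \citealp{cover}]\label{lem:kl}
If an event has probability $a$ under $P$ and $a'$ under $P'$, then $\mathrm{KL}(P\|P')\ge a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}$. For $a\ge1-\delta$ and $a'\le\delta\le1/4$, this is at least $(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac13\ln\frac1\delta$.
\end{lemma}

\begin{lemma}[\citealp{harper}]\label{lem:iso}
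A set of $s$ vertices of $\{0,1\}^m$ has at least $s\log_2(2^m/s)$ edges to its complement. This is at least $s$ when $s\le2^{m-1}$.
\end{lemma}

\begin{thebibliography}{15}
\bibitem[Angelopoulos et~al.(2025)]{angelopoulos} A.~N. Angelopoulos, J.~Eisenstein, J.~Berant, A.~Agarwal, and A.~Fisch. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.
\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Cowen-Breen et~al.(2026)]{multippi} C.~Cowen-Breen, A.~Agarwal, S.~Bates, W.~W. Cohen, J.~Eisenstein, A.~Globerson, and A.~Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
\bibitem[Dagum et~al.(2000)]{dagum} P.~Dagum, R.~Karp, M.~Luby, and S.~Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 29(5), 2000.
\bibitem[Deshpande et~al.(2014)]{deshpande} A.~Deshpande, L.~Hellerstein, and D.~Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In \emph{SODA}, 2014.
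\bibitem[Elfving(1952)]{elfving} G.~Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23(2), 1952.
\bibitem[Fagin et~al.(2003)]{fagin} R.~Fagin, A.~Lotem, and M.~Naor. Optimal aggregation algorithms for middleware. \emph{Journal of Computer and System Sciences}, 66(4), 2003.
\bibitem[Feige et~al.(2004)]{feige} U.~Feige, L.~Lov\'asz, and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40(4), 2004.
\bibitem[Harper(1964)]{harper} L.~H. Harper. Optimal assignments of numbers to vertices. \emph{Journal of the SIAM}, 12(1), 1964.
\bibitem[Kang et~al.(2021a)]{abae} D.~Kang, J.~Guibas, P.~Bailis, T.~Hashimoto, Y.~Sun, and M.~Zaharia. Accelerating approximate aggregation queries with expensive predicates. \emph{PVLDB}, 14(11):2341--2354, 2021.
\bibitem[Kang et~al.(2021b)]{abaeproof} D.~Kang, J.~Guibas, P.~Bailis, T.~Hashimoto, Y.~Sun, and M.~Zaharia. Proof: Accelerating approximate aggregation queries with expensive predicates. arXiv preprint, July 2021.
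\bibitem[Karp et~al.(1989)]{klm} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10(3), 1989.
\bibitem[Munagala et~al.(2005)]{munagala} K.~Munagala, S.~Babu, R.~Motwani, and J.~Widom. The pipelined set cover problem. In \emph{ICDT}, 2005.
\bibitem[Narayanan et~al.(2024)]{narayanan} S.~Narayanan, V.~Rozho\v{n}, J.~T\v{e}tek, and M.~Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643, 2024.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\end{thebibliography}
\end{document}
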